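# SMOOTHED COMPLEXITY AND FINITE TERMINATION OF BRANCH AND BOUND FOR ROBUST STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of boxes which branch and bound needs to compute the minimum stability degree of a system with $m$ real uncertain parameters. With the usual $(D,G)$-scaled pruning tests this number can be exponential in the order of the plant, already for two parameters and a fixed tolerance. We show that this behavior disappears under noise. Let the matrices $A,B,C$ of any well-posed plant receive a Gaussian perturbation of size $\sigma$. With high probability the worst case of the perturbed plant is unique, is caused by a simple eigenvalue or conjugate pair, and has a condition number $\kappa$ which is polynomial in $1/\sigma$ and in the dimensions and norm bounds of the plant. The degree of this polynomial does not depend on $m$. Width-first branch and bound with exact subroutines then reaches tolerance $\epsilon$ after $\kappa^{O(m)}(1+\log(1/\epsilon))$ boxes. On an open set of plants the logarithm is unavoidable for all $(D,G)$-scalings. One additional LMI of polynomial size removes it, and the method then stops after $\kappa^{O(m)}$ boxes even for $\epsilon=0$.

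**Keywords.** Branch and bound · parametric robustness · minimum stability degree · smoothed analysis · $\mu$-upper bound · finite termination

## 1. Introduction

A linear model with uncertain physical constants can be trusted only if it is stable for all their admissible values. A natural measure of this property is the largest spectral abscissa $\alpha^*$ over the parameter box, whose negative is the *minimum stability degree*. Problems of this type are NP-hard [17], and guaranteed values are usually obtained by branch and bound.

This approach goes back to De Gaston and Safonov [6] and Balakrishnan *et al.* [1]. Newlin and Young [14] studied it in combination with the $\mu$-upper bound of Fan *et al.* [9]. Ravanbod, Noll and Apkarian [19] combined a local solver with $\mu$-based pruning tests, and certified systems with many states and parameters. Their experiments show that scaled tests are far superior to the small gain test, and that some instances with repeated parameters remain very slow. Their convergence theorem rests on uniform continuity and gives no rate. For tolerance zero they assert only convergence in the limit.

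Here we ask how many boxes the method needs, and whether it can find $\alpha^*$ exactly. The difficulty is that the spectral abscissa of a matrix of order $n$ is only Hölder continuous with exponent $1/n$. A small perturbation of the data does not remove the Jordan blocks from a *family* of matrices, and it is known that *minimizers* of the abscissa tend to lie at such blocks [5].

We answer these questions in the framework of smoothed analysis [22]. Let $r$ be the size of the uncertainty channel, and let $L$ bound the data and the well-posedness of the plant, as in section 2. We add Gaussian noise of size $\sigma$ to $A,B,C$, keep the uncertainty structure, and put
$$\nu=\frac{(n+r)L}{\sigma\eta}.$$
There are three main results.

- With probability at least $1-\eta$, the *maximizer* for the perturbed plant is nondegenerate, with condition number at most $\nu^c$. The exponent $c$ is an absolute constant (Theorem 1).
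- With the same probability, the width-first version of the algorithm of [19] evaluates at most $\nu^{cm}(1+\log(1/\epsilon))$ boxes. With one more LMI in the pruning test it evaluates at most $\nu^{cm}$ boxes, for every $\epsilon\geq0$ (Theorem 3).
- For $(D,G)$-scalings, the noise, the logarithm and an exponent proportional to $m$ are all necessary, however the boxes and the frequency axis are divided (Theorems 4 and 5).

We count boxes, and treat the local solver and the LMI solver as exact. Real algebraic methods [3] solve every instance in $(n+r)^{O(m)}$ arithmetic operations. Our subject is the method used in practice, for which we know of no earlier bound of the above kind.

Gaussian noise is known to regularize the pseudospectrum of one fixed matrix [2, 12]. This does not apply here, because the worst-case parameter depends on the noise. Theorem 1 is closer in spirit to the isolation results of Beier and Vöcking [4] for discrete problems. Qualitative genericity theorems for semialgebraic optimization are given in [7], and generic finite convergence of Lasserre's hierarchy, without a bound on the level, in [15]. The role of second order bounds near a nondegenerate optimum is known from the cluster problem [8], and error bounds for subdivision in robust semidefinite programming were obtained by Oishi [16].

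Section 2 describes the algorithm. Section 3 shows that the optimal value is smooth at a random plant, and section 4 derives the conditioning of the worst case. Pruning tests are analyzed in section 5, and boxes are counted in section 6. Lower bounds follow in section 7.

## 2. Problem setting

Consider the real system $\dot x=Ax+Bp$, $q=Cx+Dp$, $p=\Delta q$, where $x\in\mathbb R^n$,
$$\Delta=\operatorname{diag}[\delta_1I_{r_1},\dots,\delta_mI_{r_m}],\qquad r=r_1+\dots+r_m.$$
With $N(\delta)=\Delta(I-D\Delta)^{-1}$, the closed loop matrix is $A(\delta)=A+BN(\delta)C$. We wish to compute
$$\alpha^*=\max_{\delta\in[-1,1]^m}\alpha(A(\delta)),\tag{1}$$
where $\alpha$ is the spectral abscissa. The maximum over a subbox $\mathbf\Delta$ is denoted by $\alpha^*(\mathbf\Delta)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\underline\sigma$ for the smallest singular value. Vectors $p\in\mathbb C^r$ are split into blocks $p_i\in\mathbb C^{r_i}$. The triple $Z=(A,B,C)$ is viewed as a point of $\mathbb R^d$, $d=n^2+2nr$. The plant is *bounded by* $L\ge1$ if it is well-posed and $|Z|$, $\|D\|$, $\|(I-D\Delta)^{-1}\|$ are at most $L$ on $[-1,1]^m$.

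We shall use the identity
$$N(\delta')-N(\delta)=(I-\Delta D)^{-1}(\Delta'-\Delta)(I-D\Delta')^{-1}.\tag{2}$$
Put $B_\delta=B(I-\Delta D)^{-1}$, $C_\delta=(I-D\Delta)^{-1}C$, $D_\delta=(I-D\Delta)^{-1}D$ and $T=\operatorname{diag}[t_iI_{r_i}]$. Then (2) gives the loop transformation
$$A(\delta+t)=A(\delta)+B_\delta T(I-D_\delta T)^{-1}C_\delta,\tag{3}$$
whose transfer function is $M_\delta(s)=D_\delta+C_\delta(sI-A(\delta))^{-1}B_\delta$.

2.1. **The algorithm.** A *pruning test* receives a box $\mathbf\Delta$ and a level $a$, and may prune only if $\alpha^*(\mathbf\Delta)\le a$. The *local solver* receives a box and returns a local maximizer of $\alpha(A(\cdot))$ relative to that box. The following is [19, Algorithm 1] with width-first ranking.

---
**Algorithm 1.** Branch and bound for (1), with tolerance $\epsilon\ge0$.

1. Call the local solver on $[-1,1]^m$ to get a lower bound $\underline\alpha$ and an incumbent. Put $\mathscr L=\{[-1,1]^m\}$.
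2. While $\mathscr L\ne\emptyset$, remove its oldest box $\mathbf\Delta$ and test it at level $a=\underline\alpha+\epsilon$. If it is not pruned, halve a longest edge, add both halves to $\mathscr L$, call the local solver on $\mathbf\Delta$, and update $\underline\alpha$ and the incumbent.
3. Return $\underline\alpha$ and the incumbent.
---

On exit we have $\alpha^*-\epsilon\le\underline\alpha\le\alpha^*$.

2.2. **Tests based on $\mu$-upper bounds.** Let $\mathbf\Delta$ have center $\delta$ and half-widths $h_i$, and call $h=\max h_i$ its *size*. For Hermitian scalings $\mathcal D_i\succ0$ and $\mathcal G_i$ put
$$\Pi(p,q)=\sum_i\Big(h_i^2\,q_i^H\mathcal D_iq_i-p_i^H\mathcal D_ip_i+2\operatorname{Re}(j\,p_i^H\mathcal G_iq_i)\Big).$$
The test $\mathscr P_{\widehat\mu}$ prunes if $\alpha(A(\delta))<a$ and there are constant scalings such that
$$\Pi\big(p,M_\delta(a+j\omega)p\big)<0\quad\text{for all }p\neq0,\ \omega\in[0,\infty].\tag{4}$$
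This is test (20) of [19], taken over nonnegative frequencies. The small gain test $\mathscr P_{\widetilde\mu}$ of [1] is the special case $\mathcal D_i=I/h_i$, $\mathcal G_i=0$.

We write $\mathscr P_\omega$ for the test in which the scalings may depend on $\omega$ in any way. It prunes whenever one of the above does, and it covers the frequency-dependent multipliers of [10] used in [19]. All three are pruning tests [9]; see also Lemma 6.

## 3. The optimal value under noise

Fix a plant $(Z_0,D)$ bounded by $L$, and let $0<\sigma,\eta\le1$. Put $Z=Z_0+\sigma G$, where $G$ has independent standard Gaussian entries.

In this section and the next, $X\lesssim Y$ means $X\le\nu^cY$, and $O(\cdot)$ has the same meaning. An assertion holds *with high probability* (w.h.p.) if for every $c_0$ its exponents $c$ can be chosen, depending on $c_0$ only, so that it fails with probability at most $\nu^{-c_0}$. Polynomially many such assertions hold simultaneously w.h.p. In particular $|Z|\lesssim1$ w.h.p.

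Let $\mathcal S$ be the cube $[-1,1]^m$ or one of its slices $\{\delta_i=0\}$. Indicating the data by a subscript, we put
$$F(Z)=\max_{\delta\in\mathcal S}\alpha(A_Z(\delta)),\qquad F_\tau(Z)=\max\{\operatorname{Re}s:\ \underline\sigma(sI-A_Z(\delta))\le\tau,\ \delta\in\mathcal S\}.$$
These definitions make sense also for complex $A$.

3.1. **Pseudospectra of the whole family.**

**Lemma 1.** *For each fixed $\tau\in(0,1]$ we have $F_\tau(Z)-F(Z)\lesssim\tau^{3/4}$ w.h.p. The exponent hidden in $\lesssim$ does not depend on $\tau$.*

*Proof.* Let $\operatorname{Re}s>F(Z)$ and $\underline\sigma(sI-A(\delta))\le\tau$. Some entry $(l,k)$ of the resolvent has modulus at least $1/(n\tau)$. If $z$ is its inverse, then $s$ is an eigenvalue of $A(\delta)+ze_ke_l^T$. It therefore suffices to bound the increase of $F$ when one entry of $A$ is changed by a complex number of modulus at most $n\tau$.

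Choose $n\le R\lesssim1$ with $|Z|\le R$ w.h.p. Fix all the other entries, of total norm at most $R$, and let $v(z)$ be $F$ as a function of the remaining complex entry. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [23], and $\alpha(X)$ is the logarithm of the spectral radius of $e^X$. Hence $v$ is continuous and subharmonic. Also $|v|\lesssim1$ for $|z|\le8R$.

On $|z|<4R$ we have the Riesz decomposition [18]
$$v(z)=\int\log|z-w|\,d\mu(w)+g(z),$$
with $\mu\ge0$ and $g$ harmonic. Jensen's formula shows that $\mu$ has mass $\lesssim1$. So $g$ has $L^1$-norm $\lesssim1$, and $|\nabla g|\lesssim1$ on $|z|\le2R$. For real $|t|\le R$ we get
$$\max_{|z-t|\le n\tau}v(z)-v(t)\le\int\log\Big(1+\frac{n\tau}{|t-w|}\Big)d\mu(w)+O(\tau).$$
Since $\log(1+x)\le2x^{3/4}$, the integral of the right hand side over $t\in[-R,R]$ is $\lesssim\tau^{3/4}$. The random entry has density at most $1/\sigma$. Markov's inequality and a union bound over the $n^2$ entries complete the proof. □

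3.2. **Excluding double eigenvalues.** The next lemma is the key step. A double kernel survives every perturbation of rank one, so $F$ cannot respond to such perturbations. On the other hand, $F$ moves at unit speed in the direction of the identity. The Fourier transform shows that these two facts are rarely compatible.

**Lemma 2.** *There is $\gamma\gtrsim1$ such that the following holds w.h.p. For all $\delta\in\mathcal S$ and all $s$ with $\operatorname{Re}s\ge F(Z)-\gamma$, at most one singular value of $sI-A(\delta)$ is $\le\gamma$.*

*Proof.* Let $\theta\geq 1$ and $\gamma\le1/(2\theta)$, and fix $B,C$. Let $S$ be the set of real $A$ for which the assertion fails and $F_\gamma-F\le1/(2\theta)$. This set is invariant under $A\mapsto A+tI$. Let $\pi$ be its probability.

1) Suppose that $A,A'\in S$ differ by a matrix of rank one. Take $\delta,s$ which violate the assertion for $A$. Then $|(sI-A(\delta))x|\le\gamma|x|$ on a two-dimensional complex subspace, and this subspace contains a nonzero vector annihilated by $A'-A$. Hence $F_\gamma(A')\ge\operatorname{Re}s\ge F(A)-\gamma$, and so $F(A')\ge F(A)-1/\theta$. By symmetry,
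$$\theta\,|F(A)-F(A')|\le1.\tag{5}$$

2) Let $W=(\sigma/n)uv^T$, with independent standard Gaussian vectors $u,v\in\mathbb R^n$. Define $\mathcal Tf(A)=\mathbb E f(A+W)$ on $L^2(\mathbb R^{n\times n})$. The Fourier multiplier of $\mathcal T$ is
$$k(\Xi)=\mathbb E\exp\Big(-\frac{\sigma^2|\Xi v|^2}{2n^2}\Big)=\det\Big(I+\frac{\sigma^2}{n^2}\Xi^T\Xi\Big)^{-1/2}.$$
Thus $0<k(\Xi)\le\min\{1,n/(\sigma\|\Xi\|)\}$, and $\mathcal T$ is a positive semidefinite contraction.

Let $g$ be the square root of the Gaussian density of $A$. Since $\mathbb EW=0$ and $\mathbb E|W|^2=\sigma^2$, Jensen's inequality gives $\mathcal Tg\ge e^{-1/4}g$ pointwise. By Cauchy–Schwarz,
$$\langle g1_S,\mathcal T(g1_S)\rangle\ge\langle g1_S,\mathcal Tg\rangle^2\ge e^{-1/2}\pi^2.$$
Now put $f=g\,1_S\,e^{j\theta F}$. By (5),
$$\langle f,\mathcal Tf\rangle\ge\cos(1)\,e^{-1/2}\pi^2\ge\pi^2/4.\tag{6}$$

3) We have $F(A+tI)=F(A)+t$. So the derivative of $f$ in the direction $I$ is
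$$\partial_If=j\theta f+1_Se^{j\theta F}\partial_Ig,\qquad\|\partial_Ig\|_{L^2}^2=\frac n{4\sigma^2}.$$
By Plancherel's theorem, $\int|\operatorname{tr}\Xi-\theta|^2|\hat f|^2\le n/(4\sigma^2)$. The region $|\operatorname{tr}\Xi|\le\theta/2$ therefore carries at most $n/(\sigma\theta)^2$ of the mass of $|\hat f|^2$. Outside this region $\|\Xi\|\ge\theta/(2n)$. Together with (6) this gives
$$\frac{\pi^2}4\le\frac n{\sigma^2\theta^2}+\frac{2n^2}{\sigma\theta}.$$

Choose $\theta\lesssim1$ large enough to make $\pi$ as small as required. Then choose $\gamma\gtrsim1$ so small that Lemma 1 gives $F_\gamma-F\le1/(2\theta)$ w.h.p. □

**Lemma 3.** *There is $\rho\gtrsim1$ such that the following holds w.h.p. Let $\delta\in\mathcal S$, let $X$ be a complex matrix with $\|X-A(\delta)\|\le\rho$, and let $s$ be an eigenvalue of $X$ with $\operatorname{Re}s\ge F(Z)-\rho$. Then $s$ is simple. It continues holomorphically to a ball of radius $\gtrsim1$ around $X$, with first and second derivatives $\lesssim1$.*

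*Proof.* Take $\gamma\le1$ from Lemma 2, and let $K\lesssim1$ be the constant in Lemma 1. Choose $t\gtrsim1$ with $t\le\gamma/2$ so small that $\tau=4t^2/\gamma$ satisfies $K\tau^{3/4}<t/2$. Put $\rho=t^2/\gamma\le t/2$. W.h.p. we have $F_\tau-F<t/2$.

All singular values of $X-sI$ but one are at least $\gamma/2$. Let $x,y$ be right and left unit null vectors, and put $\beta=y^Hx$. We can write
$$x=\beta y+(X-sI)x',\qquad x'\perp x,\quad|x'|\le2/\gamma.$$
Then $(X-(s+t)I)(x+tx')=-t\beta y-t^2x'$. If $|\beta|\le t/\gamma$, it follows that $\underline\sigma(A(\delta)-(s+t)I)\le\tau$. This gives $F_\tau\ge F-\rho+t\ge F+t/2$, a contradiction.

Hence $|\beta|\gtrsim1$. So $s$ is simple and its eigenprojection $R=xy^H/\beta$ has norm $\lesssim1$. The same bound holds for the reduced resolvent $(I-R)(X-sI)^+(I-R)$, where $+$ denotes the pseudoinverse. The resolvent of $X$ is therefore $\lesssim1$ on a circle of radius $\gtrsim1$ around $s$ which encloses no other eigenvalue. The Neumann series, the Riesz integral over this circle and Cauchy's estimates give the claim. □

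3.3. **Smoothness of the value.**

**Proposition 1.** *There is $1\le K\lesssim1$ such that the following hold w.h.p.*

(a) *$F$ is differentiable at $Z$, and for all real $E$ with $|E|\le1/K$,*
$$|F(Z+E)-F(Z)-\langle\nabla F(Z),E\rangle|\le K|E|^2.$$

(b) *For all real $Z'$ with $|Z'-Z|\le1/K$, all $\delta\in\mathcal S$ and all complex matrices $E$,*
$$\alpha(A_{Z'}(\delta)+E)\le F(Z')+K\|E\|.$$

*Proof.* 1) Assume the conclusion of Lemma 3. Let $\mathcal B$ be the ball around $Z$ of a sufficiently small radius $\rho_1\gtrsim1$, with complex $A$ allowed. An eigenvalue which attains $F(Z)$ continues over $\mathcal B$ with $\delta$ fixed, so $F\ge F(Z)-\rho$ on $\mathcal B$. Hence Lemma 3 applies to every eigenvalue which attains $F(Z')$ for some $Z'\in\mathcal B$, and this eigenvalue also continues over $\mathcal B$.

On $\mathcal B$, therefore, $F$ is a maximum of functions whose first and second derivatives are $\lesssim1$. So there is $K_1\lesssim1$ such that $F$ is $K_1$-Lipschitz and $\Phi=F+K_1|\cdot|^2$ is convex on $\mathcal B$. This proves (b) for $|E|\le\rho_1/2$. For larger $E$ it follows from $|\alpha(X)|\le\|X\|$.

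2) Call a real point $Z$ *good* if $|Z|\le R$ and these Lipschitz and convexity properties hold on the real ball of radius $\rho_1$ around it. Here $R\lesssim1$ is chosen so that $Z$ is good w.h.p.

On a line parallel to a coordinate axis, let $U$ be the union of the open intervals of radius $\rho_1/2$ around the good points. It is covered by $\lesssim1$ intervals of radius $\rho_1$ around good points. So the second derivative of $\Phi$ on $U$ is a positive measure $\mu$ of mass $\lesssim1$. By the Hardy–Littlewood maximal inequality, the points $t$ for which $\mu([t-h,t+h])>\Lambda h$ for some $h>0$ form a set of length $\lesssim1/\Lambda$. For a suitable $\Lambda\lesssim1$ we thus have, w.h.p.,
$$\Phi(Z+he_k)+\Phi(Z-he_k)-2\Phi(Z)\le\Lambda h^2\qquad(0<h<\rho_1/2,\ k=1,\dots,d).$$

Let $b$ be a subgradient of $\Phi$ at $Z$. The convex function $\Phi(Z+E)-\Phi(Z)-\langle b,E\rangle$ is nonnegative, and it is at most $\Lambda h^2$ at $E=\pm he_k$. Writing $E$ as the mean of the $d$ vectors $dE_ke_k$, we see that it is at most $\Lambda d|E|^2$ for $d|E|<\rho_1/2$. This proves (a). □

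## 4. Regularity of the worst case

**Definition 1.** Let $\kappa\ge n+r$. A plant bounded by $\kappa$ is *$\kappa$-regular* if (1) has a maximizer $\delta^*$ with the following properties.

**(R1)** $A(\delta^*)$ has a simple eigenvalue $\lambda$ with $\operatorname{Re}\lambda=\alpha^*$, where $\operatorname{Im}\lambda=0$ or $\operatorname{Im}\lambda\ge1/\kappa$. Its eigenprojection satisfies $\|R\|\le\kappa$. If $Q$ is the spectral projection for the eigenvalues other than $\lambda,\bar\lambda$, then $(sI-A(\delta^*))^{-1}Q$ is holomorphic and of norm at most $\kappa$ on $\operatorname{Re}s\ge\alpha^*-1/\kappa$.

**(R2)** For all $\delta\in[-1,1]^m$ and all complex matrices $E$,
$$\alpha(A(\delta)+E)\le\alpha^*-|\delta-\delta^*|^2/\kappa+\kappa\|E\|.$$

**(R3)** For a unit eigenvector $x$ of $\lambda$, all blocks of $u=C_{\delta^*}x$ satisfy $|u_i|\ge1/\kappa$. Moreover $|\partial\operatorname{Re}\lambda/\partial\delta_i|\ge1/\kappa$ whenever $|\delta_i^*|=1$. □

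**Theorem 1.** *There is an absolute constant $c$ with the following property. Let any plant bounded by $L$ be given, and let $0<\sigma,\eta\le1$. Add independent $\mathcal N(0,\sigma^2)$ variables to the entries of $A,B,C$. With probability at least $1-\eta$ the resulting plant is $\kappa$-regular for*
$$\kappa=\Big(\frac{(n+r)L}{\sigma\eta}\Big)^c.$$

*Proof.* Since $\nu\ge1/\eta$, it suffices to prove the estimates of Definition 1 w.h.p. We assume the conclusions of Proposition 1 for the cube and for the $m$ slices, and let $F$ refer to the cube. Let $\delta^*$ be any maximizer, put $\hat A=A(\delta^*)$, and let $\lambda=\alpha^*+j\omega$, $\omega\ge0$, be an eigenvalue of $\hat A$.

1) By (b),
$$\|(sI-\hat A)^{-1}\|\le K/(\operatorname{Re}s-\alpha^*)\qquad(\operatorname{Re}s>\alpha^*).\tag{7}$$
So $\lambda$ is semisimple and its eigenprojection satisfies $\|R\|\le K$. Choose a unit eigenvector $x$, real if $\omega=0$, and put $y^H=x^HR$. Then $y$ is a left eigenvector with $y^Hx=1$ and $|y|\le K$, and $y^H\bar x=0$ if $\omega>0$. Multiplying by $x$ shows that
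$$|\operatorname{Re}(gy^H)|\ge|g|/2\tag{8}$$
for every vector $g$, which is taken real if $\omega=0$.

Put $Q=I-xy^H$ if $\omega=0$, and $Q=I-2\operatorname{Re}(xy^H)$ otherwise. This is a real projection which commutes with $\hat A$. If $Q\ne0$, let $\alpha^*-\gamma$ be the abscissa of $\hat A$ on its range. Adding $\pm tQ$ to $A$ shifts the eigenvalues on that range by $\pm t$ and leaves $\lambda$ in place. Therefore
$$t-\gamma\le F(A+tQ)+F(A-tQ)-2F(A)\le2Kt^2|Q|^2,$$
where the second inequality is (a). The choice $t=1/(4K|Q|^2)$ gives $\gamma\ge t/2\gtrsim1$. In particular $\lambda$ is simple.

If $\omega>0$, the real matrix $E=2\operatorname{Re}(\bar xy^H)$ exchanges $x$ and $\bar x$. So both matrices $\hat A\pm tE$ have the eigenvalues $\alpha^*\pm\sqrt{t^2-\omega^2}$. Take $t=1/(4K|E|^2)$. If $\omega\le t/2$, the corresponding second difference of $F$ is at least $\sqrt3\,t$, while (a) bounds it by $t/2$. Hence $\omega\gtrsim1$.

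2) Let $Q\neq0$ and $\theta=\gamma/(4n)$. By (7), the function $Y(s)=(sI-\hat A)^{-1}Q$ is $\lesssim1$ for $\operatorname{Re}s\ge\alpha^*+\theta$. Let $s_l$ be the eigenvalues of $\hat A$ on the range of $Q$, with multiplicity, and let $s_l'$ be their mirror images in the line $\operatorname{Re}s=\alpha^*+\theta$. Put $b(s)=\prod_l(s-s_l)/(s-s_l')$.

Then $|b|=1$ on that line, and $bY$ is holomorphic to the left of it and vanishes at infinity. By the maximum principle $\|bY\|\lesssim1$ there. For $|\operatorname{Re}s-\alpha^*|\le\theta$ we have $|s-s_l'|\le|s-s_l|+4\theta$ and $|s-s_l|\ge3\gamma/4$, so that $1/|b|\le e^{4/3}$. This proves (R1).

3) The real part of the simple eigenvalue $\lambda$, regarded as a function of the data with $\delta^*$ fixed, touches $F$ from below at $Z$. So the two functions have the same gradient.

Fix $\delta$, and let $E$ be a real $n\times r$ matrix. Moving the data in the direction $(-EN(\delta)C,\,E,\,0)$ leaves $A(\delta)$ unchanged. The derivative of $F$ in this direction is
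$$\operatorname{Re}(y^HEg),\qquad g=(N(\delta^*)-N(\delta))Cx.$$
By (2), $|g|\gtrsim|(\Delta-\Delta^*)u|$. By (8) there is a unit direction $e$ of this type with $\langle\nabla F,e\rangle\le-\varsigma$, where $\varsigma=\nu^{-c}|(\Delta-\Delta^*)u|\le1$ for a suitable $c$. At $Z'=Z+\varsigma e/(2K)$ we have $F(Z')\le\alpha^*-\varsigma^2/(4K)$ by (a). Applying (b) at $Z'$ gives, for every complex $n\times n$ matrix $E$,
$$\alpha(A(\delta)+E)\le\alpha^*-\nu^{-c'}\sum_i(\delta_i-\delta_i^*)^2|u_i|^2+K\|E\|.\tag{9}$$

4) We show that $|u_i|\gtrsim1$ w.h.p. We may suppose $|u_i|\le K^{-2}$. Let $F^0\le F$ be the value function of the slice $\{\delta_i=0\}$, and let $\delta'$ be $\delta^*$ with its $i$th coordinate replaced by $0$. By (2), $|(A(\delta')-\lambda I)x|\lesssim|u_i|$. So (b), applied to the slice, gives $F(Z)-F^0(Z)\lesssim|u_i|$. Using $F^0\le F$ and (a) for both functions, with $|E|=|u_i|^{1/2}$, we find
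$$|\nabla F(Z)-\nabla F^0(Z)|\lesssim|u_i|^{1/2}.$$

Fix an index $l$ in the $i$th block, and put $E=e_ke_l^T$. The direction $(EC,ED,0)$ changes $A(\delta)$ by $EC_\delta$. The derivative of $F$ in this direction is $\operatorname{Re}(y^HEu)=O(|u_i|)$. Hence the derivative of $F^0$ satisfies, for every $k$,
$$\Big|\sum_{k'}C_{lk'}\frac{\partial F^0}{\partial A_{kk'}}+\sum_{l'}D_{ll'}\frac{\partial F^0}{\partial B_{kl'}}\Big|\lesssim|u_i|^{1/2}.\tag{10}$$

Now $F^0$ does not depend on row $l$ of $C$. Condition on all the other data. Since $\sum_k\partial F^0/\partial A_{kk}=1$, we can choose $k$ with $|\partial F^0/\partial A_{kk}|\ge1/n$. The expression inside the absolute value in (10) is then Gaussian, with standard deviation at least $\sigma/n$. So its modulus is $\gtrsim1$ w.h.p., and $|u_i|\gtrsim1$ follows.

With (9) this proves (R2). In particular the maximizer is unique.

5) It remains to bound the derivative at an active constraint. Fix $i$, a sign $\varsigma=\pm1$, and $E=e_ke_l^T$ with $l$ in the $i$th block. The direction $(-\varsigma EC,\,E(I-\varsigma D),\,0)$ changes $A(\delta)$ by $(\delta_i-\varsigma)EC_\delta$. Along a line with this direction, $C$ and the whole family on the face $\delta_i=\varsigma$ stay fixed.

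Consider the points of such a line at which the maximizer is unique, lies on that face, and has a single simple rightmost eigenvalue or conjugate pair. All these points have the same $\delta^*,\lambda,x,y,u$. Moreover $\partial\operatorname{Re}\lambda/\partial\delta_i$ is an affine function of the line parameter, with slope $\operatorname{Re}(y^HEu)$. If this slope is $\gtrsim1$ in modulus and $|C|\lesssim1$, the points with $|\partial\operatorname{Re}\lambda/\partial\delta_i|\le\tau$ lie in a segment of length $\lesssim\tau$. Conditioning on $C$ and on the line, we see that this event has probability $\lesssim\tau$.

By (8) and part 4), the slope is $\gtrsim1$ in modulus for at least one pair $(k,l)$. A union bound over $i,\varsigma,k,l$, with $\tau\gtrsim1$ sufficiently small, proves (R3). □

## 5. Evaluation procedures near the worst case

In sections 5 and 6 the plant is $\kappa$-regular, and $\lesssim$ and $O(\cdot)$ hide factors $\kappa^c$ with $c$ absolute. We write $t=\delta-\delta^*$ and
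$$U_\rho=\{\delta\in[-1,1]^m:|t|_\infty\le\rho\},\qquad J=\{i:|\delta_i^*|=1\}.$$
We take $\delta_i^*=-1$ for $i\in J$, so that $t_i\ge0$ on the cube. The other sign is symmetric.

**Lemma 4.** *There is $\rho\gtrsim1$ such that $\lambda,R,Q$ extend holomorphically to complex $|t|_\infty\le\rho$, where they and their derivatives up to order three are $\lesssim1$. There we also have*
$$\|(sI-A(\delta^*+t))^{-1}Q(t)\|\lesssim1\qquad(\operatorname{Re}s\ge\alpha^*-1/\kappa).$$
*For real $t$, $\alpha(A(\delta^*+t))=\operatorname{Re}\lambda(t)=\alpha^*-\varphi(t)$, where*
$$\varphi(t)=\sum_{i\in J}\mu_it_i+t^THt+O(|t|^3),\qquad\mu_i\ge1/\kappa,$$
*and where, for some $\Lambda_0\lesssim1$ and all $t\in\mathbb R^m$,*
$$t^THt+\Lambda_0\sum_{i\in J}t_i^2\ge|t|^2/(2\kappa).\tag{11}$$
*If $\delta^*\in\mathbf\Delta\subset U_\rho$, then $\delta^*$ is the only local maximizer relative to $\mathbf\Delta$.*

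*Proof.* Remove from the half-plane $\operatorname{Re}s\ge\alpha^*-1/\kappa$ the discs of radius $1/(2\kappa)$ around $\lambda$ and $\bar\lambda$. On the remaining set the resolvent of $A(\delta^*)$ is $\lesssim1$ by (R1). By (3) and the Neumann series, this persists for small $t$. Riesz integrals and Cauchy's estimates give the bounds on $\lambda,R,Q$. The maximum principle extends the bound on the reduced resolvent into the discs.

The linear part of $\varphi$ is given by optimality and (R3). By (R2), $H\succeq I/\kappa$ on the coordinates outside $J$, and (11) follows by completing the square. Finally, for nonzero $t$ with $\delta^*+t\in U_\rho$ and $\rho$ small enough,
$$\nabla\varphi(t)^Tt\ge\sum_{i\in J}(\mu_it_i-2\Lambda_0t_i^2)+|t|^2/\kappa-O(|t|^3)>0.$$
So the abscissa increases when we move towards $\delta^*$. □

Below we decrease $\rho$ a few more times by factors $\kappa^{-c}$. This does not affect the constants already obtained.

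5.1. **Constant scalings are of second order.** Near $\delta^*$ the transfer function is dominated by a term of rank one, and for rank one the $\mu$-upper bound is exact [24]. The following proof is a perturbation of this fact.

**Proposition 2.** *There are $\rho\gtrsim1$ and $K\lesssim1$ such that $\mathscr P_{\widehat\mu}$ prunes every box $\mathbf\Delta\subset U_\rho$ of size $h$ at every level $a\ge\alpha^*(\mathbf\Delta)+Kh^2$.*

*Proof.* Let $\delta$ be the center of the box, and let $\lambda$ now denote the critical eigenvalue at $\delta$. For $s=a+j\omega$ with $\omega\ge0$, Lemma 4 gives
$$M_\delta(s)=\frac{uw^H}{s-\lambda}+M_1(s),\qquad|u|,\ |w|,\ \|M_1(s)\|\lesssim1.$$
If $\lambda$ is not real, the pole $\bar\lambda$ is included in $M_1$; its distance from $s$ is $\gtrsim1$. By (R3), $|u_i|\gtrsim1$ when $\rho$ is small. The partial derivatives of $\operatorname{Re}\lambda$ are $\beta_i=\operatorname{Re}(w_i^Hu_i)$, so
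$$\alpha^*(\mathbf\Delta)\ge\operatorname{Re}\lambda+\sum_ih_i|\beta_i|-O(h^2).\tag{12}$$

For $v_i=w_i-\beta_iu_i/|u_i|^2$, the number $u_i^Hv_i$ is imaginary. Therefore
$$-2j\mathcal G_i:=\frac{v_iu_i^H-u_iv_i^H}{|u_i|^2}-\frac{(u_i^Hv_i)\,u_iu_i^H}{|u_i|^4}$$
is skew-Hermitian and maps $u_i$ to $v_i$. So $S_i=\beta_i|u_i|^{-2}I-2j\mathcal G_i$ satisfies $S_iu_i=w_i$ and $\|S_i\|\lesssim1$. Choose
$$\mathcal D_i=\Big(\frac{|\beta_i|}{2h_i|u_i|^2}+\Lambda\Big)I,$$
with $\Lambda>0$ to be fixed. From $2|p_i||q_i|\le|p_i|^2/h_i+h_i|q_i|^2$ we get
$$\Pi(p,q)\le\sum_i\Big(h_i|\beta_i|\frac{|q_i|^2}{|u_i|^2}+\Lambda\big(h^2|q_i|^2-|p_i|^2\big)-\operatorname{Re}p_i^HS_iq_i\Big).$$

Let $q=M_\delta(s)p=u\chi+O(|p|)$, where $\chi=w^Hp/(s-\lambda)$, and $\chi=0$ for $\omega=\infty$. Then
$$\sum_i\operatorname{Re}p_i^HS_iq_i=(a-\operatorname{Re}\lambda)|\chi|^2+O(|p|^2).$$
Using $2h|\chi||p|\le h^2|\chi|^2+|p|^2$, we find $1\le K_1\lesssim1$, independent of $\Lambda$, such that
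$$\Pi(p,q)\le\Big(\operatorname{Re}\lambda+\sum_ih_i|\beta_i|-a+K_1(1+\Lambda)h^2\Big)|\chi|^2+\big(K_1+K_1\Lambda h^2-\Lambda\big)|p|^2.$$
Take $\Lambda=3K_1$ and $\rho^2\le1/(3K_1)$. The second coefficient is then negative. By (12) the first is nonpositive if $K$ is large enough. This proves (4). □

5.2. **A locally exact LMI test.** Put $\xi=(x,p)\in\mathbb R^{n+r}$ and $\zeta=(\xi,\delta_1\xi,\dots,\delta_m\xi)$. For $\mathbf\Delta=\prod[l_i,l_i']$, let $\mathcal K(\mathbf\Delta)$ be the cone of all polynomials in $(\delta,\xi)$ of the form
$$\zeta^TS_0\zeta+\sum_i(\delta_i-l_i)(l_i'-\delta_i)\,\xi^TS_i\xi,\qquad S_0,\dots,S_m\succeq0.$$

**Definition 2.** The test $\mathscr P_q$ prunes $\mathbf\Delta$ at level $a$ if $\mathscr P_{\widehat\mu}$ does, or if there are a symmetric matrix polynomial $P(\delta)$ of degree at most two and a matrix $Y$ such that
$$\begin{aligned}x^TP(\delta)x-|x|^2&\in\mathcal K(\mathbf\Delta),\\ -2x^TP(\delta)\big((A-aI)x+Bp\big)+\zeta^TY\big(p-\Delta(Cx+Dp)\big)&\in\mathcal K(\mathbf\Delta).\end{aligned}\tag{13}$$
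□

This is an LMI with two blocks of order $(m+1)(n+r)$ and $2m$ blocks of order $n+r$. It is a low level relaxation of a known type [11, 20]. What is new is its exactness in Proposition 3, where it plays the part of an exclusion region [21] without using the location of $\delta^*$.

By the Markov–Lukács theorem, a polynomial $f$ of degree at most two which is nonnegative on $[l_i,l_i']$ is a square plus a nonnegative multiple of $(\delta_i-l_i)(l_i'-\delta_i)$. Therefore
$$f(\delta_i)\,\xi^TS\xi\in\mathcal K(\mathbf\Delta)\quad\text{for every such }f\text{ and every }S\succeq0.\tag{14}$$

**Lemma 5.** *$\mathscr P_q$ is a pruning test. Feasibility of (13) is preserved when the box is replaced by a subbox or the level is raised.*

*Proof.* For $\delta\in\mathbf\Delta$ put $p=N(\delta)Cx$ in (13). We get $P(\delta)\succeq I$ and $x^TP(\delta)(A(\delta)-aI)x\le0$, so $\alpha(A(\delta))\le a$. By (14), the cone grows when the box shrinks. Raising $a$ adds a positive multiple of $x^TP(\delta)x\in\mathcal K(\mathbf\Delta)$ to the second expression. □

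**Proposition 3.** *There is $\rho\gtrsim1$ such that (13) is feasible for the box $U_\rho$ at level $a=\alpha^*$.*

*Proof.* Write $\mathcal K=\mathcal K(U_\rho)$ and $A_t=A(\delta^*+t)-\alpha^*I$.

1) For small real $t$ define a symmetric matrix $V(t)$ by
$$x^TV(t)x=|R(t)x|^2+\int_0^\infty|e^{\tau A_t}Q(t)x|^2\,d\tau.$$
It satisfies
$$-2x^TV(t)A_tx=2\varphi(t)|R(t)x|^2+|Q(t)x|^2.\tag{15}$$
By Lemma 4 and Parseval's identity, $V$ extends holomorphically to a polydisc of radius $\gtrsim1$, with norm $\lesssim1$.

Put $x_c=R(0)x$ and $x_s=Q(0)x$. Then $|x|\le2|x_c|+|x_s|$, and the integral at $t=0$ is $\gtrsim|x_s|^2$. Hence $V(0)\succeq2\theta_0I$ with $\theta_0\gtrsim1$.

Let $P=P_0+P_1(t)+P_2(t)$ be the second order Taylor polynomial of $V$. Its coefficients are $\lesssim1$. For a symmetric matrix $X$,
$$t_iX+\rho\|X\|I=\tfrac12(\rho+t_i)(\|X\|I+X)+\tfrac12(\rho-t_i)(\|X\|I-X).$$
So by (14), $x^TP_1(t)x$ lies in $\mathcal K$ after addition of $O(\rho)|x|^2$. Likewise $x^TP_2(t)x$ becomes positive semidefinite in $\zeta$ after addition of $O(1)|t|^2|x|^2$, and $(m\rho^2-|t|^2)|x|^2\in\mathcal K$. Hence $x^TPx-\theta_0|x|^2\in\mathcal K$ for small $\rho$. At the end we divide $P$ and $Y$ by $\theta_0$.

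2) Replace $p$ by the variable $v=p-\Delta^*(Cx+Dp)$. Writing $B_*,C_*,D_*$ for the matrices in (3) at $\delta^*$, we have
$$(A-\alpha^*I)x+Bp=A_0x+B_*v,\qquad e:=p-\Delta(Cx+Dp)=v-T(C_*x+D_*v).$$
The linear forms in $\zeta$ are exactly the linear forms in $x,v,t\otimes x,t\otimes v$. We write $\equiv$ for equality up to terms $\zeta^TYe$.

In $f=-2x^TP(A_0x+B_*v)$ substitute $v=e+TC_*x+TD_*v$, twice in the term with $P_0$ and once in the term with $P_1$. The factors of $e$ which arise are linear in $\zeta$. By (3), what remains is the second order Taylor polynomial of (15), plus a bilinear form in $t\otimes x$ and $t\otimes v$.

Let $Q_1(t)$ be the linear part of $Q(t)$, and put
$$\psi=\big(t\otimes x_s,\ t\otimes v,\ (t_ix_c)_{i\in J}\big).$$
Expanding the right hand side of (15), and adding $|e|^2\equiv0$, we obtain
$$f\equiv2\sum_{i\in J}\mu_it_i|x_c|^2+g,$$
$$g=2\,t^THt\,|x_c|^2+|x_s+Q_1(t)x|^2+|e|^2+\mathcal B(\psi,t\otimes x),$$
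where $\mathcal B$ is a real bilinear form of norm $\lesssim1$.

3) Regard $g$ as a quadratic form in the independent variables $x,v,t\otimes x,t\otimes v$. Its first term is read as $2\sum H_{ik}\operatorname{Re}\big((t_ix_c)^H(t_kx_c)\big)$. By (11), this term plus $O(1)|\psi|^2$ dominates $\theta_1|t\otimes x|^2$, with $\theta_1\gtrsim1$. Absorbing $\mathcal B$, we find $\Lambda\lesssim1$ such that
$$g+\Lambda|\psi|^2\succeq\tfrac12\theta_1|t\otimes x|^2+|x_s+Q_1(t)x|^2+|e|^2+|\psi|^2\succeq\theta\big(|x_s|^2+|v|^2\big),$$
with $\theta\gtrsim1$. Finally,
$$\begin{aligned}f\equiv{}&\Big[g+\Lambda|\psi|^2-\Lambda m\rho^2\big(|x_s|^2+|v|^2\big)\Big]\\&+\Lambda\sum_i(\rho^2-t_i^2)\big(|x_s|^2+|v|^2\big)+\sum_{i\in J}(2\mu_it_i-\Lambda t_i^2)|x_c|^2.\end{aligned}$$
If $\Lambda m\rho^2\le\theta$, the bracket is positive semidefinite in $\zeta$. If also $\Lambda\rho\le2/\kappa$, the other terms lie in $\mathcal K$ by (14). □

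## 6. Complexity and finite termination

**Theorem 2.** *There is an absolute constant $c$ such that the following hold for every $\kappa$-regular plant.*

(i) *With $\mathscr P_{\widehat\mu}$ or $\mathscr P_\omega$, and $0<\epsilon\le1$, Algorithm 1 evaluates at most $\kappa^{cm}(1+\log(1/\epsilon))$ boxes.*

(ii) *With $\mathscr P_q$, and any $\epsilon\ge0$, it evaluates at most $\kappa^{cm}$ boxes. For $\epsilon=0$ it returns $\alpha^*$ and $\delta^*$.*

*Proof.* Choose $\rho\gtrsim1$ so that Lemma 4 and Propositions 2 and 3 hold. A box obtained by $k$ bisections is said to be of generation $k$. It has size $h=2^{-\lfloor k/m\rfloor}$, and its edges have length at least $h$.

1) Let the center $\delta$ of a box lie outside $U_{\rho/2}$, and let $a\ge\alpha^*$. By (R2), $\underline\sigma(sI-A(\delta))\ge\rho^2/(4\kappa^2)$ for $\operatorname{Re}s\ge\alpha^*$. Hence $\|M_\delta(s)\|\lesssim1$ there. So there is a power of two $h_0\le\rho/2$, with $h_0\gtrsim1$, such that (4) holds with $\mathcal D_i=I$ and $\mathcal G_i=0$ whenever $h\le h_0$.

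Thus, at levels $a\geq\alpha^*$, every box of size at most $h_0$ is pruned or is contained in $U_\rho$. Put $k_0=m\log_2(1/h_0)$. Generations $0$ to $k_0+1$ contain fewer than $4h_0^{-m}$ boxes.

2) Once generation $k_0$ has been evaluated, the level is at least $\alpha^*$. This is clear if a box containing $\delta^*$ has been pruned. Otherwise a box of size $h_0$ containing $\delta^*$ has been passed to the local solver, which returned $\delta^*$ by Lemma 4.

3) By parts 1) and 2), Lemma 5 and Proposition 3, the test $\mathscr P_q$ prunes all of generation $k_0+1$. For $\epsilon=0$ the incumbent is then a global maximizer, and by (R2) it is $\delta^*$. This proves (ii).

4) In case (i), consider a box of generation $k>k_0$ which is not pruned. It lies in $U_\rho$, and Proposition 2 gives $\alpha^*(\mathbf\Delta)>\alpha^*-Kh^2$. By (R2), the whole box lies within distance $\lesssim h$ of $\delta^*$. Comparing volumes, we see that each generation contains at most $\kappa^{c'm}$ such boxes.

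After the local solver has run on such a box we have $\underline\alpha\ge\alpha^*-O(h)$, because the abscissa is Lipschitz on $U_\rho$. If $h\le\kappa^{-c''}\epsilon$ with $c''$ large enough, the level is from then on at least $\alpha^*+\epsilon/2\ge\alpha^*+Kh^2$, and all later boxes are pruned. So there are $\lesssim1+\log(1/\epsilon)$ generations. □

**Theorem 3.** *There is an absolute constant $c$ with the following property. Perturb any plant bounded by $L$ as in Theorem 1, and run Algorithm 1 on the perturbed plant. With probability at least $1-\eta$, simultaneously for all tolerances, the number of evaluated boxes is at most*
$$\Big(\frac{(n+r)L}{\sigma\eta}\Big)^{cm}\big(1+\log(1/\epsilon)\big)\qquad\text{with }\mathscr P_{\widehat\mu}\text{ or }\mathscr P_\omega,\quad0<\epsilon\le1,$$
*and at most*
$$\Big(\frac{(n+r)L}{\sigma\eta}\Big)^{cm}\qquad\text{with }\mathscr P_q,\quad\epsilon\ge0.$$
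*For every uncertainty structure, every well-posed $D$ and Lebesgue almost every $(A,B,C)$, the test $\mathscr P_q$ with $\epsilon=0$ yields $\alpha^*$ after finitely many steps.*

*Proof.* Combine Theorems 1 and 2. Letting $\eta\to0$ in Theorem 1 shows that almost every $(A,B,C)$ is $\kappa$-regular for some $\kappa$. □

**Remark 1.** The width-first order serves only to find the maximizer. If the first call of the local solver already returns $\delta^*$, as it typically did in the experiments of [19], then the level is constant and the bounds hold for every ranking.

## 7. Lower bounds

An *$\epsilon$-cover* for a test is a finite family of subboxes covering $[-1,1]^m$, each of which is pruned at some level $a\le\alpha^*+\epsilon$. Every terminating run of branch and bound produces one, whatever its branching rule.

Scalings cannot distinguish real parameters from self-adjoint operators, an observation which underlies [13]. We need the following elementary form of it. For Hermitian matrices $X_1,\dots,X_m$ of a common order, define $A(X)$ by replacing $A,B,C,D$ with $A\otimes I,\dots,D\otimes I$, and $\Delta$ with $\operatorname{diag}[I_{r_i}\otimes X_i]$.

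**Lemma 6.** *Suppose $\mathscr P_\omega$ prunes $\mathbf\Delta$ at level $a$, and the spectrum of each $X_i$ lies in the $i$th edge of $\mathbf\Delta$. Then $A(X)$ is well defined and $\alpha(A(X))<a$.*

*Proof.* Let $\delta$ be the center of the box. For $0\le\tau\le1$ put $T=\tau\operatorname{diag}[I_{r_i}\otimes(X_i-\delta_iI)]$, and extend $\Pi$ using $\mathcal D_i\otimes I$ and $\mathcal G_i\otimes I$. Then $\Pi(Tq,q)\ge0$ for all $q$. So (4) shows that $I-T(M_\delta(a+j\omega)\otimes I)$ is invertible for $\omega\in[0,\infty]$. Applying this to the matrices $\bar X_i$ and conjugating covers $\omega<0$. As $\tau$ goes from $0$ to $1$, the loop therefore stays well-posed and no eigenvalue meets the line $\operatorname{Re}s=a$. □

5.1 showed that a logarithmic number of boxes suffices for regular plants. We first see what can happen without regularity.

7.1. **The noise and the exponent.**

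**Theorem 4.** (i) *For every $n\ge4$ there is a plant with $m=2$, $r_1=r_2=2$, $D=0$ and entries in $\{0,\pm1\}$, for which every $\epsilon$-cover for $\mathscr P_\omega$ has more than $(2\epsilon)^{1-n}$ boxes.*

(ii) *For every even $m$ there are a plant and a constant $c_m>0$ with the following property. After the perturbation of Theorem 1, with probability at least $1/2$, every $\epsilon$-cover for $\mathscr P_\omega$ has at least $c_m(\sigma+\epsilon)^{-m/2}$ boxes.*

*Proof.* For a box with center $\delta$ and half-widths $h_i$ take
$$X_1=\delta_1I+h_1\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad X_2=\delta_2I+h_2\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$
Their commutator is skew-symmetric, with eigenvalues $\pm2jh_1h_2$.

(i) Consider the system
$$\dot x_1=x_n,\quad\dot x_2=\delta_1x_1,\quad\dot x_3=\delta_2x_1,\quad\dot x_4=\delta_2x_2-\delta_1x_3,\quad\dot x_{k+1}=x_k\ \ (4\le k<n).$$
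A number $s\ne0$ is an eigenvalue of $A(X)$ if and only if $s^{n-1}$ is an eigenvalue of $X_2X_1-X_1X_2$. For scalar parameters this shows that $\alpha^*=0$. For the matrices above it gives $\alpha(A(X))\ge\frac12(2h_1h_2)^{1/(n-1)}$. By Lemma 6, each box of an $\epsilon$-cover has area less than $2(2\epsilon)^{n-1}$, while the square has area $4$.

(ii) Take the direct sum of $m/2$ copies of
$$\dot x=(\delta_1\delta_2-\delta_2\delta_1)\begin{bmatrix}0&1\\-1&0\end{bmatrix}x,$$
each with its own pair of parameters. Each copy is realized through the channels $\delta_1x$, $\delta_2x$, $\delta_1(\delta_2x)$ and $\delta_2(\delta_1x)$. Then $A(\delta)=0$. If one pair of parameters is replaced by $X_1,X_2$ and the others by multiples of $I$, then $A(X)$ is symmetric, with nonzero eigenvalues $\pm2h_1h_2$.

With probability at least $1/2$ the perturbation changes all these matrices by at most $C_m\sigma$ in norm. Then $\alpha^*\le C_m\sigma$. If $h_1h_2>C_m\sigma$, the Bauer–Fike theorem and continuity of the spectrum give $\alpha(A(X))\ge2h_1h_2-C_m\sigma$. So in every box of an $\epsilon$-cover, each pair satisfies $h_1h_2\le C_m\sigma+\epsilon$. Comparing volumes gives the claim. □

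7.2. **The logarithm.** In this subsection the constants may depend on the plant.

**Theorem 5.** *There is a nonempty open set of plants with five states and three non-repeated parameters, for each of which the following holds as $\epsilon\to0$. Every $\epsilon$-cover for $\mathscr P_\omega$ has $\Omega(\log(1/\epsilon))$ boxes, and every $\epsilon$-cover for $\mathscr P_{\widetilde\mu}$ has $\Omega(\epsilon^{-3/2})$ boxes.*

*Proof.* 1) Let $\lambda$ be a simple eigenvalue at $\delta^*$, and write $M_{\delta^*}(s)=uw^H/(s-\lambda)+M_1(s)$. Put
$$g_i=\bar w_iu_i,\qquad b_{ik}=\bar w_i\,M_1(\lambda)_{ik}\,u_k.$$
Let $X_i=\delta_i^*I+T_i$ with $\|T_i\|=O(\rho)$. By (3) and a Schur complement, the eigenvalues $s$ of $A(X)$ near $\lambda$ are the zeros of
$$\det\Big((s-\lambda)I-\sum_ig_iT_i-\sum_{i,k}b_{ik}T_iT_k+O\big(\rho^3+\rho^2|s-\lambda|\big)\Big),\tag{16}$$
where the remainder is analytic.

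2) With $\mathbf 1=(1,1,1)^T$, consider a realization with five states of
$$M_0(s)=\theta\Big(S-\frac2{s+1}I-\frac2{s^2+1}\mathbf 1\mathbf 1^T\Big),\qquad S=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$
At $\delta=0$ and $\lambda=j$ we find $g_i=j\theta$, and the Hermitian part of $b$ is $\theta^2(jS-I)$. For real $\delta$, (16) gives $\operatorname{Re}\lambda(\delta)=-\theta^2|\delta|^2+O(\theta^3|\delta|^3)$. So for small $\theta>0$ the origin is the unique maximizer, and it is nondegenerate. On the other hand, $jS-I$ has the eigenvalue $\sqrt3-1>0$, with an eigenvector orthogonal to $\mathbf 1$.

By continuity, every nearby plant has an interior maximizer $\delta^*$ near $0$. There the $g_i$ are imaginary and close to $j\theta$, and there is $z\in\mathbb C^3$ with $\sum g_iz_i=0$ and $\operatorname{Re}z^Hbz>0$. We scale $z$ so that
$$\beta:=\operatorname{Re}\sum_{i,k}b_{ik}(1+\bar z_iz_k)>0.$$

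3) Fix $\ell>1+\max|z_i|^2$ and put
$$T_i=\rho\begin{bmatrix}1&\bar z_i\\z_i&\ell\end{bmatrix}.$$
The spectra of these matrices lie in $[\ell_1\rho,\ell_2\rho]$, for some $0<\ell_1<\ell_2$. As the $g_i$ are imaginary, we also have $\sum g_i\bar z_i=0$. So $\sum g_iT_i=\rho\,(\sum g_i)\operatorname{diag}[1,\ell]$, which has distinct imaginary eigenvalues. Applying the implicit function theorem to $(s-\lambda)/\rho$ in (16), we obtain an eigenvalue with
$$\operatorname{Re}s=\alpha^*+\beta\rho^2+O(\rho^3).$$

By Lemma 6 there is $\rho_0>0$ such that, whenever $\sqrt{2\epsilon/\beta}\le\rho\le\rho_0$, no box of an $\epsilon$-cover contains both $\delta^*+\ell_1\rho\mathbf 1$ and $\delta^*+\ell_2\rho\mathbf 1$. Boxes are convex. Hence $\Omega(\log(1/\epsilon))$ of the points $\delta^*+\ell_1\rho_0(\ell_1/\ell_2)^k\mathbf 1$ lie in distinct boxes.

4) By the small gain theorem, a box pruned by $\mathscr P_{\widetilde\mu}$ satisfies $\alpha(A(\delta))<a$ on the complex polydisc which has the edges of the box as diameters. Intersect the box with the cube of half-width $\sqrt\epsilon$ around $\delta^*$, and let the intersection have center $\delta'$ and half-widths $h_i'$. The points $\delta'\pm jh_i'e_i$ lie in that polydisc, and at one of them $\operatorname{Re}\lambda\ge\alpha^*+|g_i|h_i'-O(\epsilon)$. So $h_i'=O(\epsilon)$ for all $i$, and $\Omega(\epsilon^{-3/2})$ boxes are needed to cover the small cube. □

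**Remark 2.** For almost every plant in this open set the three kinds of tests are strictly separated. The small gain test needs at least order $\epsilon^{-3/2}$ boxes. Scaled tests need exactly order $\log(1/\epsilon)$, with or without frequency decomposition. The test $\mathscr P_q$ needs a bounded number. The obstruction for scaled tests is the term $jS$, which is invisible to commuting parameters.

## 8. Conclusion

We have shown that after a small random perturbation of $A,B,C$, the worst case of a parametric stability problem is well conditioned, with a polynomial bound whose degree does not depend on the number of parameters. For such plants, $\mu$-based branch and bound needs a number of boxes which is logarithmic in the tolerance and, for fixed $m$, polynomial in the remaining data. A quadratic Lyapunov LMI makes the method exact. Without the perturbation, two parameters which each occur twice can force exponentially many boxes on every $(D,G)$-scaled test.

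We have not tried to make the absolute exponents small, and we have not analyzed rounding errors in the subroutines. The worst-case $H_\infty$ norm and the distance to instability are also not treated here. It would be useful to extend Theorem 1 to these quantities, and to perturbations which respect a prescribed sparsity pattern of the plant.

## References

[1] V. Balakrishnan, S. Boyd, S. Balemi. Branch and bound algorithm for computing the minimum stability degree of parameter-dependent linear systems. *Int. J. Robust Nonlinear Control*, 1(4):1991, 295–317.

[2] J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 74:2021, 2114–2131.

[3] S. Basu, R. Pollack, M.-F. Roy. Algorithms in Real Algebraic Geometry. 2nd edition, Springer, 2006.

[4] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35:2006, 855–881.

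[5] J.V. Burke, A.S. Lewis, M.L. Overton. Optimal stability and eigenvalue multiplicity. *Found. Comput. Math.*, 1:2001, 205–225.

[6] R.R.E. De Gaston, M.G. Safonov. Exact calculation of the multiloop stability margin. *IEEE Trans. Autom. Control*, 33(2):1988, 156–171.

[7] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26:2016, 513–534.

[8] K. Du, R.B. Kearfott. The cluster problem in multivariate global optimization. *J. Global Optim.*, 5:1994, 253–265.

[9] M.K.H. Fan, A.L. Tits, J.C. Doyle. Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics. *IEEE Trans. Autom. Control*, 36:1991, 25–38.

[10] M.R. Graham, M.C. de Oliveira, R.A. de Callafon. A linear matrix inequality for robust stability analysis with frequency dependent multipliers. *Proc. 45th IEEE CDC*, San Diego, 2006.

[11] T. Iwasaki, G. Shibata. LPV system analysis via quadratic separator for uncertain implicit systems. *IEEE Trans. Autom. Control*, 46:2001, 1195–1208.

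[12] V. Jain, A. Sah, M. Sawhney. On the real Davies' conjecture. *Ann. Probab.*, 49:2021, 3011–3031.

[13] G. Meinsma, T. Iwasaki, M. Fu. When is $(D,G)$-scaling both necessary and sufficient. *IEEE Trans. Autom. Control*, 45:2000, 1755–1759.

[14] M.P. Newlin, P.M. Young. Mixed $\mu$ problems and branch and bound techniques. *Int. J. Robust Nonlinear Control*, 7:1997, 145–164.

[15] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.*, 146:2014, 97–121.

[16] Y. Oishi. A region-dividing approach to robust semidefinite programming and its error bound. *Proc. ACC*, Minneapolis, 2006.

[17] S. Poljak, J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems*, 6:1993, 1–9.

[18] T. Ransford. Potential Theory in the Complex Plane. Cambridge University Press, 1995.

[19] L. Ravanbod, D. Noll, P. Apkarian. Branch and bound algorithm with applications to robust stability. *J. Global Optim.*, 67:2017, 553–579.

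[20] C.W. Scherer, C.W.J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 107:2006, 189–211.

[21] H. Schichl, M.C. Markót, A. Neumaier. Exclusion regions for optimization problems. *J. Global Optim.*, 59:2014, 569–595.

[22] D.A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:2004, 385–463.

[23] E. Vesentini. On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.* (4), 1:1968, 427–429.

[24] P.M. Young. The rank one mixed $\mu$ problem and 'Kharitonov-type' analysis. *Automatica*, 30:1994, 1899–1911.
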